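# A Short Proof of the Redundancy-Capacity Theorem for Active Learning via Unnormalized Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Redundancy-Capacity theorem of Shayovitz and Feder identifies the minimax log-loss regret of active learning with a conditional capacity, and the optimal learner with a Bayesian mixture. Its usual proofs either invoke a minimax theorem or differentiate the mutual information at a maximizing prior. In this work, the theorem is derived from the non-negativity of divergence and one passage to the limit. The prior is left unnormalized, is charged the capacity per unit of mass, and is required to dominate a fixed reference prior. Adding a small point mass then bounds the regret in one line. No minimax theorem, derivative or maximizing prior is needed. The argument is given first for finite alphabets and then for arbitrary features and labels with densities. In both cases the hypothesis class is arbitrary.**

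***Index Terms*—Minimax learning, active learning, redundancy-capacity theorem, conditional mutual information.**

## I. Introduction

In active learning, a learner chooses which examples are labeled and is then judged on a fresh test example. Under log-loss, a natural figure of merit is its worst case regret relative to the hypothesis that generated the labels. In [1, Th. 1], Shayovitz and Feder showed that the best achievable regret is the capacity of the channel from the hypothesis to the test label, conditioned on the test feature and the training set. This is the main theorem of [1], from which its selection criterion is derived.

Without conditioning, the result is classical. It was proved by Gallager [2] for finite alphabets, and by Kemperman [3] and Haussler [4] for general ones.

One approach to the conditional result is to exchange the minimum and the maximum by a minimax theorem. This is done in [1], and in [5] for misspecified batch learning. However, that exchange is the substance of the result, so the difficulty is passed to the cited theorem.

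Another approach is to perturb a capacity achieving prior. In [6], Bondaschi and Gastpar assume that such a prior exists and differentiate the mutual information at it. However, this prior may give probability zero to a training set that can actually occur, and its mixture is then undefined. Komaki [7] had dealt with this case for finite alphabets and a compact class, using a sequence of constrained maximizers and a considerably longer computation. A finite alphabet version for measurable classes appears in [8, Th. 2].

In this contribution, the perturbation is performed on unnormalized priors. This removes the derivative and the maximizer, and leaves no case of probability zero to be treated separately. The results of [1] on linear separators are a different subject and are not considered.

Section II states the theorem and compares its proof with earlier ones. Section III extends it to continuous features and labels. The proofs are given in the appendices.

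## II. Minimax Active Learning and Conditional Capacity

In this section, features and labels take finitely many values. The hypothesis class is $\{p(y|x,\theta):\theta\in\Theta\}$, where $\Theta$ is any non-empty measurable space and $p$ is measurable in $\theta$. Logarithms are natural.

A selection policy $\phi$ draws each training feature given the past, and the test feature $x$ is drawn independently from $p(x)$. The learner observes the *history* $s=(x,x^N,y^N)$, whose distribution is

$$p(s|\theta)=p(x)\prod_{t=1}^N \phi(x_t|x^{t-1},y^{t-1})\,p(y_t|x_t,\theta). \tag{1}$$

A history is *possible* if $p(s|\theta)>0$ for some $\theta$. A learner $q$ assigns a distribution $q(\cdot|s)$ to the test label, and its expected regret is

$$r(\theta,q)=\sum_{s,y}p(s|\theta)\,p(y|x,\theta)\log\frac{p(y|x,\theta)}{q(y|s)}\in[0,\infty], \tag{2}$$

where terms of probability zero are omitted. The minimax regrets of a policy and of the whole problem are

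$$R_\phi=\inf_q\sup_\theta r(\theta,q),\qquad R=\inf_\phi R_\phi. \tag{3}$$

The conditional capacity of a policy is the supremum, over priors $\pi$ on $\Theta$,

$$C_\phi=\sup_\pi I(Y;\theta|X,Y^N,X^N). \tag{4}$$

***Theorem 1 (Redundancy-Capacity):*** *For every policy $\phi$, a minimax learner exists and $R_\phi=C_\phi$. Consequently,*

$$R=\inf_\phi\sup_\pi I(Y;\theta|X,Y^N,X^N), \tag{5}$$

*and the two problems have the same optimal policies. If $\pi^*$ achieves $C_\phi$, then every minimax learner satisfies*

$$q^*(y|x,x^N,y^N)=\int p(y|x,\theta)\,\pi^*(d\theta|x^N,y^N) \tag{6}$$

*at every history of positive probability under $\pi^*$. If $\Theta$ is finite, the infimum and supremum in (5) are attained.*

The proof is given in Appendix A.

*Remark 1:* In [1], (5) is written with a minimum and a maximum. For an infinite class these must be read as above. For example, take $N=0$ and Bernoulli labels with $\theta\in(0,1)$. The capacity is $\log 2$, and no prior achieves it.

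*Remark 2:* If $\pi^*$ gives positive probability to every possible history, then (6) specifies the minimax learner completely. This can fail. Take $N=1$, a single feature, labels $\{1,2,3,4\}$ and the hypotheses

$$\theta_1=(\tfrac23,\tfrac13,0,0),\quad \theta_2=(\tfrac13,\tfrac23,0,0),\quad \theta_3=(0,0,1,0),\quad \theta_4=(0,0,1-\epsilon,\epsilon).$$

The training label reveals which pair contains the truth, so the mutual information is a weighted average over the two pairs. The first pair has conditional capacity in $(0,\log 2]$. That of the second is at most the binary entropy of $\epsilon\le 1/2$. For small $\epsilon>0$, every capacity achieving prior is therefore supported on the first pair, and (6) is undefined after the label 3.

The choice made there matters. A uniform prediction has regret $\log 4>C_\phi$ under $\theta_3$. The prediction obtained by perturbing $\pi^*$ toward $\theta_3$ has infinite regret under $\theta_4$.

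### A. Interpretation of the Proof

Let an adversary buy prior mass at the price $C_\phi$ per unit, and receive in return the total regret of the Bayesian learner for that mass. By the definition of capacity, its profit is never positive, so some purchase is nearly optimal. At such a purchase, a little more mass on any $\theta$ brings almost no gain. Hence the regret at $\theta$ is at most about the price, which is what has to be shown.

The adversary is also obliged to buy a reference prior $\rho$ that covers all possible histories. A small extra mass then has only a small effect on the learner, so a single learner serves all $\theta$.

### B. Relation to Other Proofs

The closest earlier work is [7], from which the idea of a reference prior is taken. There, the mutual information is maximized over probability measures $\pi\ge\rho/n$. The usual perturbation $(1-t)\pi+t\delta_\theta$ can leave this set, since it dilutes $\rho$. The proof in [7] mixes two consecutive maximizers, differentiates along the resulting path, and separately estimates the terms whose probabilities vanish in the limit. It also needs compactness of the set of priors and continuity of the mutual information.

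The simplification proposed here is to replace the normalization by a price. The set of all finite measures $w\ge\rho$ is closed under adding a point mass, and all of those steps are replaced by the single inequality (10).

The proof in [6] applies when a maximizer $\pi^*$ exists and its mixture is defined at every possible history. In that case one may take $\rho=w_n=\pi^*$ in Appendix A. Step 2 then disappears, and (10) replaces the computation of the derivative. This special case is the conditional form of the textbook proof of the capacity saddle point [9, Ch. 5], and is not claimed as new. The point of the unnormalized formulation is that the same line proves the theorem without either assumption.

Two other ingredients have a history outside this problem. Unnormalized priors with a fixed component occur in Stein's work on admissibility [10]. Testing an $\varepsilon$-optimal point by a step of size $\sqrt\varepsilon$ is familiar from Ekeland's principle [11]. Neither result is used.

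## III. Continuous Features and Labels

The proof in [1] is written with sums over a probability simplex, but the criterion is also applied there to linear regression and linear separators. In this section, the features lie in any measurable space and the policy consists of Markov kernels. The labels have jointly measurable densities $p(y|x,\theta)$ with respect to a $\sigma$-finite measure $\lambda$. A learner is a jointly measurable conditional density with respect to $\lambda$, and (2) becomes an integral.

***Theorem 2 (General Alphabets):*** *In this setting, a minimax learner exists for every policy, $R_\phi=C_\phi$, and (5) holds. If $C_\phi$ is finite and is achieved by $\pi^*$, then every minimax learner has the predictive distribution (6) at almost every history under $\pi^*$.*

The proof is given in Appendix B. The main inequality is unchanged, and only the existence of the reference prior and of the limiting learner needs further argument.

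## IV. Conclusion

The Redundancy-Capacity theorem for active learning was derived by adding a point mass to a nearly optimal unnormalized prior. For finite alphabets, the equality of regret and capacity uses only the non-negativity of divergence and the Bolzano-Weierstrass theorem. The same argument covers continuous features and labels, with no topology on the hypothesis class.

## Appendix A
## Proof of Theorem 1

*Proof:* Fix $\phi$ and write $C=C_\phi$, which is finite since the label alphabet is finite. A *weight* is a finite non-zero measure $w$ on $\Theta$, with total mass $|w|$. Define

$$r(w,q)=\int r(\theta,q)\,dw,\qquad p_w(s)=\int p(s|\theta)\,dw,$$

$$q_w(y|s)=\frac{1}{p_w(s)}\int p(s|\theta)\,p(y|x,\theta)\,dw,\qquad I(w)=r(w,q_w), \tag{7}$$

where $q_w(\cdot|s)$ is a fixed distribution if $p_w(s)=0$. For a prior $\pi$, $I(\pi)$ is by definition the mutual information in (4). Scaling $w$ does not change $q_w$, so

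$$0\le I(w)\le C|w|. \tag{8}$$

Averaging $\log\frac pq=\log\frac p{q_w}+\log\frac{q_w}q$ gives, for every learner $q$,

$$r(w,q)=I(w)+\Delta(w,q),\qquad \Delta(w,q)=\sum_s p_w(s)\,D_{KL}\big(q_w(\cdot|s)\,\|\,q(\cdot|s)\big)\ge0. \tag{9}$$

*Step 1 (lower bound).* By (9), $\sup_\theta r(\theta,q)\ge r(\pi,q)\ge I(\pi)$ for all $q$ and $\pi$. Hence $R_\phi\ge C$.

*Step 2 (the learner).* For each possible history, pick a hypothesis under which it has positive probability, and let $\rho$ be uniform on these hypotheses. By (8), $G(w)=I(w)-C|w|$ is finite and non-positive. We can therefore choose weights $w_n\ge\rho$ with

$$G(w_n)\ge\sup_{w\ge\rho}G(w)-\frac1{n^2}.$$

Along a subsequence, the bounded vectors $q_{w_n}$ converge to a learner $q^*$.

*Step 3 (upper bound).* Fix $\theta$ and let $v_n=w_n+\frac1n\delta_\theta$. Since $v_n\ge\rho$, we have $G(v_n)\le G(w_n)+1/n^2$. Together with (9), this gives

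$$I(w_n)+\frac{r(\theta,q_{v_n})}{n}\;\le\; r(w_n,q_{v_n})+\frac{r(\theta,q_{v_n})}{n}\;=\;I(v_n)\;\le\; I(w_n)+\frac Cn+\frac1{n^2}. \tag{10}$$

Thus $r(\theta,q_{v_n})\le C+1/n$. At every possible history, (7) shows that

$$q_{v_n}(y|s)=(1-a_n)\,q_{w_n}(y|s)+a_n\,p(y|x,\theta),\qquad a_n=\frac{p(s|\theta)}{n\,p_{v_n}(s)}\le\frac{p(s|\theta)}{n\,p_\rho(s)}\to0. \tag{11}$$

So $q_{v_n}\to q^*$ at these histories, along the subsequence of Step 2. Passing to the limit in the finite sum (2) gives $r(\theta,q^*)\le C$. Since $q^*$ does not depend on $\theta$, it is minimax and $R_\phi=C$. Taking the infimum over $\phi$ gives (5).

*Step 4 (the optimizers).* If $I(\pi^*)=C$ and $q$ is minimax, then

$$C\ge r(\pi^*,q)=C+\Delta(\pi^*,q).$$

Hence $q(\cdot|s)=q_{\pi^*}(\cdot|s)$ whenever $p_{\pi^*}(s)>0$. This is (6), because the factor $p(x)$ cancels in (7).

Finally, let $\Theta$ be finite and let $S$ denote the random history. Then $I(\pi)=H(S,Y)-H(S)-H(Y|X,\theta)$ is continuous in $(\phi,\pi)$ on a finite product of simplices, so both extrema in (5) are attained. ∎

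## Appendix B
## Proof of Theorem 2

*Proof:* Replacing $\lambda$ by an equivalent probability measure does not change any ratio of densities, so assume that $\lambda$ is a probability measure. The history then has density $p(s|\theta)=\prod_t p(y_t|x_t,\theta)$ with respect to the probability measure

$$\mu(ds)=p(dx)\prod_{t=1}^N\phi(dx_t|x^{t-1},y^{t-1})\,\lambda(dy_t).$$

Denote its law by $P_\theta$. We use (7) with these densities, setting $q_w=1$ where $p_w(s)$ is zero or infinite. The latter happens only on a $\mu$-null set. Sums over $s$ and $y$ become integrals with respect to $\mu$ and $\lambda$.

Identity (9) remains valid in $[0,\infty]$. Indeed, $a\log(a/b)\ge-b$ shows that each of the two logarithms being added has an integrable negative part. Step 1 therefore applies, and it settles the case $C=\infty$. Assume from now on that $C<\infty$.

### A. The Reference Prior

We use the exhaustion argument of Halmos and Savage [12]. Let $A_\theta=\{s:p(s|\theta)>0\}$. Among the countable unions of these sets there is one, $A=\bigcup_{k\ge1}A_{\theta_k}$, of largest $\mu$-measure: take the union of a maximizing sequence. By maximality, $\mu(A_\theta\setminus A)=0$ for every $\theta$.

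Let $\rho=\sum_{k\ge1}2^{-k}\delta_{\theta_k}$ and $P_\rho=p_\rho\,\mu$. Then for every $\theta$, we have $p_\rho>0$ almost surely under $P_\theta$, and so $P_\theta\ll P_\rho$.

### B. The Limiting Learner

Choose $w_n$ as in Step 2. Convergence follows by the midpoint argument familiar from information projections [13]. For $m\ge n$, let $u=(w_n+w_m)/2\ge\rho$. Applying (9) to both terms of $2I(u)=r(w_n,q_u)+r(w_m,q_u)$ gives

$$\Delta(w_n,q_u)+\Delta(w_m,q_u)=2G(u)-G(w_n)-G(w_m)\le\frac2{n^2}. \tag{12}$$

Pinsker's inequality states that $\int|f-g|\,d\lambda\le\sqrt{2D_{KL}(f\|g)}$ for probability densities $f$ and $g$. Let $\|\cdot\|$ be the norm of $L^1(P_\rho\otimes\lambda)$. Since $p_{w_k}\ge p_\rho$, the inequalities of Pinsker and Jensen give

$$\|q_{w_k}-q_u\|\le\sqrt{2\Delta(w_k,q_u)}\le\frac2n,\qquad k\in\{n,m\}. \tag{13}$$

So $q_{w_n}$ is a Cauchy sequence. It converges to some $q^*\ge0$ in this norm, and almost everywhere along a subsequence. Convergence in norm implies that $\int q^*(y|s)\,d\lambda=1$ outside a $P_\rho$-null set of histories, on which we set $q^*=1$. Thus $q^*$ is a learner.

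### C. The Regret Bound

Fix $\theta$. Inequality (10) holds as written. Since $P_\theta\ll P_\rho$, (11) shows that $q_{v_n}\to q^*$ almost everywhere under $P_\theta\otimes\lambda$, along the chosen subsequence. With $p=p(y|x,\theta)$ and $q=q(y|s)$, write

$$r(\theta,q)=\iint\Big(p\log\frac pq-p+q\Big)\,d\lambda\,dP_\theta. \tag{14}$$

The integrand takes values in $[0,\infty]$ and is continuous in $q$. By Fatou's lemma along the subsequence,

$$r(\theta,q^*)\le\liminf_n r(\theta,q_{v_n})\le C.$$

Hence $q^*$ is minimax, $R_\phi=C$, and (5) follows. As in Step 4, every minimax learner $q$ and capacity achieving prior $\pi^*$ satisfy $\Delta(\pi^*,q)=0$, which gives (6) almost everywhere. ∎
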